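\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Fccp}{\mathcal{F}_{0,\infty}}
\newcommand{\Fmu}{\mathcal{F}_{\mu,\infty}}
\newcommand{\inner}[2]{\langle #1;#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\normsq}[1]{\lVert #1\rVert^2}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\PD}{PD}

\title{A short proof of the tight guarantee for the optimized\\ relatively inexact proximal point algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
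\maketitle

\begin{abstract}
An \emph{inexact proximal} method solves each of its subproblems only up to a tolerance. For a relative tolerance $\sigma\in[0,1]$, Barr\'e, Taylor and Bach designed an accelerated method of this kind by semidefinite programming, and proved that its exact worst-case guarantee is $(1+\sigma)\normsq{x_0-x_\star}/(4A_N)$, where $A_N$ depends only on the step sizes. Their proof verifies a computer-generated certificate.

We give a short, self-contained proof of this theorem, tightness included. By the triangle inequality, a step of size $\lambda$ with tolerance $\sigma$ is also a step of size $2\lambda/(1+\sigma)$ with tolerance $1$. This disposes of the errors before acceleration enters, and leaves a telescoping sum with no remainder. On an affine function the same sum is an equality, which gives tightness. The approach also yields their tight rate for strongly convex objectives in a few lines.
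\end{abstract}

\section{Introduction}

Proximal methods minimize a closed, proper, convex function $h:\Rd\to\R\cup\{+\infty\}$ through repeated evaluations of
\[
\prox_{\lambda h}(y)=\argmin_{x\in\Rd}\left\{\lambda h(x)+\tfrac12\normsq{x-y}\right\},\qquad \lambda>0.
\]
When an inner solver does this work, it is natural to stop it once the duality gap is small compared with the squared length of the step. Barr\'e, Taylor and Bach~\cite{BTB} tuned an accelerated method to this stopping rule. They obtained the \emph{optimized relatively inexact proximal point algorithm} (ORI-PPA) and determined its exact worst-case behavior~\cite[Theorem~4.1]{BTB}. This note gives a simpler proof of that theorem.

\subsection{Motivation, contribution and organization}

The proof in~\cite{BTB} adds four families of inequalities, with weights read from the numerical solution of a semidefinite program. It introduces auxiliary points and error vectors, and an induction~\cite[Appendix~D]{BTB} then rewrites the sum as the desired bound plus $N+1$ squares. Two of the weights contain a factor $1/\sigma$, so the case $\sigma=0$ is proved separately. Tightness takes a second induction~\cite[Appendix~E]{BTB}.

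Our observation is that the dependence on $\sigma$ is only a change of step size, which can be made on a single proximal step. The resulting proof covers all $\sigma\in[0,1]$ at once. It has no auxiliary points, no weights depending on $\sigma$ and no quadratic form to factor, and one computation gives both the bound and its tightness. It also explains the constant: ORI-PPA is an instance of the A-HPE method of Monteiro and Svaiter~\cite{MS} with longer steps.

Section~\ref{sec:step} treats one inexact step, and Section~\ref{sec:main} proves the theorem. Section~\ref{sec:strong}, which is not needed for the main result, reproves the strongly convex guarantee~\cite[Theorem~5.1]{BTB}. Section~\ref{sec:ccl} concludes.

\subsection{Relation to previous works}

\paragraph{Relative errors}
The stopping rule comes from the hybrid proximal extragradient method of Solodov and Svaiter~\cite{SS99}. We do not claim the estimate of Lemma~\ref{lem:step} as new. In substance, it underlies their interpretation of the extragradient step as a relaxed projection with relaxation parameter at most $1+\sigma$~\cite{SS01}. Its ingredients also appear in~\cite[Section~6]{AAS}. Our contribution is to show that it replaces the certificate of~\cite{BTB} with no loss in the constant.

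\paragraph{Accelerated proximal methods}
G\"uler~\cite{Guler} adapted Nesterov's acceleration~\cite{Nesterov} to proximal steps, and Monteiro and Svaiter~\cite{MS} allowed relative errors. The telescoping argument below is the classical one of this literature; see~\cite[Chapter~5]{AST}, and~\cite[Section~3.1]{GW} for an inductive analysis of ORI-PPA with exact steps. The guarantee stated in~\cite{MS} is $\normsq{x_0-x_\star}/(2A_N)$, and the analysis of~\cite{BTB} is described as a sharper one in~\cite{BTB,JDR}. Remark~\ref{rem:ahpe} shows that rescaling the steps closes this gap. Worst-case functions that are linear along the trajectory are taken from~\cite{THG,BTB}; only our verification differs.

\paragraph{Computer-assisted proofs}
The certificate of~\cite{BTB} was found by performance estimation~\cite{DT}. The closest later analysis that we know is a note by the same authors~\cite[Section~5]{BTBnote}, which allows strongly convex objectives. It is organized around a potential function, whose decrease is again established by a weighted sum of inequalities coming from performance estimation. Procedures for simplifying such certificates, or for extracting potentials from them, are developed in~\cite{Simple,Yoon} and applied there to exact proximal point methods, among others.

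\subsection{Preliminaries}

For $\mu\ge0$, let $\Fmu$ be the class of closed, proper, $\mu$-strongly convex functions on $\Rd$, where $\mu=0$ means convex. The definition $h^*(g)=\sup_w\{\inner{g}{w}-h(w)\}$ of the conjugate gives the Fenchel--Young inequality
\begin{equation}\label{eq:FY}
h(w)+h^*(g)-\inner{g}{w}\ge0\qquad\text{for all } w,g\in\Rd,
\end{equation}
with equality exactly when $g\in\partial h(w)$. The main proof uses no other fact from convex analysis. The primal-dual gap of the proximal subproblem at $y$, evaluated at a pair $(x,g)$, is
\[
\PD_{\lambda h}(x,g;y)=\lambda\big(h(x)+h^*(g)-\inner{g}{x}\big)+\tfrac12\normsq{x-y+\lambda g}.
\]

\section{A single relatively inexact proximal step}\label{sec:step}

We first name the stopping rule, and then extract the inequality that the analysis needs.

\begin{definition}
Let $h\in\Fccp$, $\lambda>0$ and $\sigma\in[0,1]$. A pair $(x,g)$ is a \emph{$(\lambda,\sigma)$-step from $y$} if
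\begin{equation}\label{eq:crit}
\PD_{\lambda h}(x,g;y)\le\tfrac{\sigma^2}{2}\normsq{x-y}.
\end{equation}
In particular, $h(x)$ and $h^*(g)$ are then finite.
\end{definition}

\begin{lemma}\label{lem:step}
Let $\tau=\lambda/(1+\sigma)$.
\begin{itemize}
\item[(i)] If $(x,g)$ is a $(\lambda,\sigma)$-step from $y$, then $\norm{x-y}\ge\tau\norm{g}$ and
\begin{equation}\label{eq:key}
h(x)-h(w)\le\inner{g}{y-w}-\tau\normsq{g}\qquad\text{for all } w\in\Rd.
\end{equation}
\item[(ii)] If $x=y-\tau g$ and $g\in\partial h(x)$, then $(x,g)$ is a $(\lambda,\sigma)$-step from $y$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By~\eqref{eq:FY} and~\eqref{eq:crit}, $\norm{x-y+\lambda g}\le\sigma\norm{x-y}$. The triangle inequality gives $\lambda\norm{g}\le(1+\sigma)\norm{x-y}$, which is the first claim. Now expand the square in~\eqref{eq:crit}, divide by $\lambda=(1+\sigma)\tau$, and use the first claim:
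\[
h(x)+h^*(g)-\inner{g}{y}\;\le\;-\tfrac{(1+\sigma)\tau}{2}\normsq{g}-\tfrac{1-\sigma}{2\tau}\normsq{x-y}\;\le\;-\tau\normsq{g}.
\]
Since $h^*(g)\ge\inner{g}{w}-h(w)$, this gives~\eqref{eq:key}.

(ii) The first term of the gap vanishes, and $x-y+\lambda g=\sigma(y-x)$.
\end{proof}

For an exact proximal step of size $\tau$, as in (ii), inequality~\eqref{eq:key} is just the subgradient inequality at $x$. Part (i) says that every $(\lambda,\sigma)$-step satisfies it too.

\section{The optimized relatively inexact proximal point algorithm}\label{sec:main}

\subsection{Algorithm and tight guarantee}

\begin{framed}
\noindent\textbf{ORI-PPA} \cite[Section~4.3]{BTB}

\smallskip
\noindent Input: $h\in\Fccp$, $x_0\in\Rd$, $\sigma\in[0,1]$, and step sizes $\lambda_k>0$.

\noindent Set $z_0=x_0$ and $A_0=0$. For $k=0,1,\dots$:
\begin{align*}
A_{k+1}&=A_k+\tfrac12\Big(\lambda_{k+1}+\sqrt{\lambda_{k+1}^2+4\lambda_{k+1}A_k}\Big),\\
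y_k&=x_k+\tfrac{\lambda_{k+1}}{A_{k+1}-A_k}(z_k-x_k),\\
(x_{k+1},g_{k+1})&=\text{any $(\lambda_{k+1},\sigma)$-step from $y_k$},\\
z_{k+1}&=z_k-\tfrac{2(A_{k+1}-A_k)}{1+\sigma}\,g_{k+1}.
\end{align*}
\end{framed}

\begin{theorem}[Theorem~4.1 of~\cite{BTB}]\label{thm:main}
Let $d,N\ge1$, $\sigma\in[0,1]$, $x_0\in\Rd$, and let $\{\lambda_k\}_k$ be positive. For every $h\in\Fccp$ and every minimizer $x_\star$ of $h$, every run of ORI-PPA satisfies
\begin{equation}\label{eq:bound}
h(x_N)-h(x_\star)\le\frac{(1+\sigma)\normsq{x_0-x_\star}}{4A_N}.
\end{equation}
The bound is tight: for every $x_\star\in\Rd$, there are a function $h\in\Fccp$ minimized at $x_\star$ and a run of ORI-PPA on $h$ for which~\eqref{eq:bound} is an equality.
\end{theorem}

\begin{proof}
\emph{The bound.} Fix $k\ge0$, and write $a=A_{k+1}-A_k$ and $g=g_{k+1}$. By definition, $a$ is the positive root of $a^2=\lambda_{k+1}(A_k+a)$. Hence
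\[
\lambda_{k+1}A_{k+1}=a^2\qquad\text{and}\qquad A_{k+1}y_k=A_kx_k+az_k.
\]
Apply~\eqref{eq:key} to the step $(x_{k+1},g)$ from $y_k$, at $w=x_k$ with weight $A_k$ and at $w=x_\star$ with weight $a$. (Terms of weight $A_0=0$ are omitted, so $h(x_0)$ may be infinite.) The sum is
\begin{align*}
A_{k+1}\big(h(x_{k+1})-h(x_\star)\big)-A_k\big(h(x_k)-h(x_\star)\big)
&\le a\inner{g}{z_k-x_\star}-\tfrac{a^2}{1+\sigma}\normsq{g}\\
&=\tfrac{1+\sigma}{4}\big(\normsq{z_k-x_\star}-\normsq{z_{k+1}-x_\star}\big),
\end{align*}
where the equality uses $z_{k+1}=z_k-\frac{2a}{1+\sigma}g$. Telescoping gives, for all $k\ge1$,
\begin{equation}\label{eq:tele}
A_k\big(h(x_k)-h(x_\star)\big)\le\tfrac{1+\sigma}{4}\big(\normsq{x_0-x_\star}-\normsq{z_k-x_\star}\big),
\end{equation}
and~\eqref{eq:bound} follows.

\smallskip
\emph{Tightness.} Given $x_\star$, set
\[
c=\tfrac{1+\sigma}{2A_N}(x_0-x_\star),\qquad \ell(x)=\inner{c}{x-x_\star},\qquad h=\max\{\ell,0\}.
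\]
Then $x_\star$ minimizes $h$, and $h(x_\star)=\ell(x_\star)=0$. For $0\le k<N$, follow the recursion of ORI-PPA with the pairs $g_{k+1}=c$ and $x_{k+1}=y_k-\frac{\lambda_{k+1}}{1+\sigma}c$. We check below that they are valid steps for $h$. The update of $z_k$ gives $z_k-x_\star=(1-A_k/A_N)(x_0-x_\star)$.

With $\ell$ in place of $h$, these pairs satisfy~\eqref{eq:key} with equality for every $w$. The derivation of~\eqref{eq:tele} used only~\eqref{eq:key} and the recursion, and not the optimality of $x_\star$. So~\eqref{eq:tele} holds for $\ell$ with equality:
\begin{equation}\label{eq:equal}
A_k\,\ell(x_k)=\tfrac{1+\sigma}{4}\Big(1-\big(1-\tfrac{A_k}{A_N}\big)^2\Big)\normsq{x_0-x_\star}\ge0,\qquad 1\le k\le N.
\end{equation}
Thus $h(x_k)=\ell(x_k)$, and $c\in\partial h(x_k)$ because $h\ge\ell$. By Lemma~\ref{lem:step}(ii), the pairs form a run of ORI-PPA on $h$. For $k=N$, \eqref{eq:equal} is~\eqref{eq:bound} with equality.
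\end{proof}

In this example $x_\star$ is the minimizer closest to $x_0$, so the bound is also tight in terms of the distance from $x_0$ to the solution set.

\subsection{Comparison with earlier analyses}

\begin{remark}[ORI-PPA is an instance of A-HPE]\label{rem:ahpe}
With step size $\eta$ and tolerance $1$, criterion~\eqref{eq:crit} reads $h(x)+h^*(g)-\inner{g}{y}\le-\frac{\eta}{2}\normsq{g}$. Let $\kappa=2/(1+\sigma)$. The proof of Lemma~\ref{lem:step} therefore shows that every $(\lambda,\sigma)$-step is a $(\kappa\lambda,1)$-step. Replacing $(\lambda_k,\sigma)$ by $(\kappa\lambda_k,1)$ in the recursion multiplies each $A_k$ by $\kappa$, and changes neither $y_k$ nor $z_k$. At tolerance $1$, the recursion is that of A-HPE~\cite{MS}. So every run of ORI-PPA is a run of A-HPE with step sizes $\kappa\lambda_k$, and~\eqref{eq:bound} coincides with the Monteiro--Svaiter bound $\normsq{x_0-x_\star}/(2\kappa A_N)$ for that run.
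\end{remark}

\begin{remark}[Auxiliary points]
The proof in~\cite{BTB} expresses $h^*(g_k)$ through a point $u_k$ with $g_k\in\partial h(u_k)$. Such a point need not exist. For $h(x)=\sqrt{1+x^2}$, $\sigma>0$ and $y=\lambda=2/\sigma^2$, the pair $(x,g)=(0,1)$ satisfies~\eqref{eq:crit} because $h^*(1)=0$, whereas $|h'|<1$ everywhere. This is a minor issue, and it does not arise when~\eqref{eq:FY} is used directly.
\end{remark}

\section{Strongly convex objectives}\label{sec:strong}

The other tight guarantee of~\cite{BTB} concerns the method without momentum, whose iterates satisfy
\begin{equation}\label{eq:ppa}
v_k\in\partial h(w_k),\qquad \norm{w_k-w_{k-1}+\lambda_kv_k}\le\sigma\norm{w_k-w_{k-1}},\qquad k\ge1.
\end{equation}
Given the inclusion, the inequality says exactly that $(w_k,v_k)$ is a $(\lambda_k,\sigma)$-step from $w_{k-1}$. Lemma~\ref{lem:step} therefore applies again.

\begin{theorem}[Theorem~5.1 of~\cite{BTB}]
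Let $d,N\ge1$, $\mu\ge0$, $\sigma\in[0,1]$, $w_0\in\Rd$, and let $\{\lambda_k\}_k$ be positive. For every $h\in\Fmu$ with minimizer $w_\star$, the iterates~\eqref{eq:ppa} satisfy
\[
h(w_N)-h(w_\star)\le\prod_{k=1}^N\Big(\frac{1+\sigma}{1+\sigma+\lambda_k\mu}\Big)^2\big(h(w_0)-h(w_\star)\big).
\]
Equality holds for some $h\in\Fmu$ and some iterates satisfying~\eqref{eq:ppa}.
\end{theorem}

\begin{proof}
Let $\tau_k=\lambda_k/(1+\sigma)$ and $s=w_{k-1}-w_k$. Lemma~\ref{lem:step}(i), with $w=w_k$, gives $\norm{s}\ge\tau_k\norm{v_k}$ and $\inner{v_k}{s}\ge\tau_k\normsq{v_k}$. By strong convexity,
\[
h(w)\ge h(w_k)+\inner{v_k}{w-w_k}+\tfrac\mu2\normsq{w-w_k}\qquad\text{for all } w\in\Rd.
\]
Minimizing both sides gives $\normsq{v_k}\ge2\mu(h(w_k)-h(w_\star))$, which is trivial if $\mu=0$. Taking $w=w_{k-1}$ then gives
\[
h(w_{k-1})-h(w_\star)\ge h(w_k)-h(w_\star)+\big(\tau_k+\tfrac{\mu}{2}\tau_k^2\big)\normsq{v_k}\ge(1+\mu\tau_k)^2\big(h(w_k)-h(w_\star)\big).
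\]
The bound follows by applying this for $k=1,\dots,N$.

Equality holds for $h=\frac\mu2\normsq{\cdot}$, $w_k=w_{k-1}/(1+\mu\tau_k)$ and $v_k=\mu w_k$. These iterates satisfy~\eqref{eq:ppa} by Lemma~\ref{lem:step}(ii), since $w_k=w_{k-1}-\tau_kv_k$.
\end{proof}

\section{Conclusion}\label{sec:ccl}

Both tight guarantees of Barr\'e, Taylor and Bach come from one fact about a single step: for these methods, a relative tolerance $\sigma$ costs exactly a division of the step size by $1+\sigma$. It costs no more by the triangle inequality, and no less because an exact step of size $\lambda/(1+\sigma)$ passes the stopping test.

The argument does not settle the rate conjectured in~\cite[Section~3.5.1]{BTB} for~\eqref{eq:ppa} on convex objectives. There $\sigma$ appears in the exponent of $N$, which a change of step size alone cannot explain.

\begin{thebibliography}{99}

\bibitem{AAS}
H.~Attouch, M.~Marques Alves, B.~F.~Svaiter.
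A dynamic approach to a proximal-Newton method for monotone inclusions in Hilbert spaces, with complexity $O(1/n^2)$.
\emph{J. Convex Anal.} 23 (2016). arXiv:1502.04286.

\bibitem{BTB}
M.~Barr\'e, A.~B.~Taylor, F.~Bach.
Principled analyses and design of first-order methods with inexact proximal operators.
\emph{Math. Program.} 201 (2023). arXiv:2006.06041. Numbering refers to the revised arXiv version.

\bibitem{BTBnote}
M.~Barr\'e, A.~Taylor, F.~Bach.
A note on approximate accelerated forward-backward methods with absolute and relative errors, and possibly strongly convex objectives.
\emph{Open J. Math. Optim.} 3 (2022), article 1. arXiv:2106.15536.

\bibitem{Simple}
D.~Berg Thomsen, M.~Upadhyaya, B.~Goujaud, A.~Dieuleveut, A.~Taylor.
Finding simple proofs for first-order optimization.
arXiv:2607.08753 (2026).

\bibitem{AST}
A.~d'Aspremont, D.~Scieur, A.~Taylor.
Acceleration methods.
\emph{Found. Trends Optim.} 5 (2021). arXiv:2101.09545.

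\bibitem{DT}
Y.~Drori, M.~Teboulle.
Performance of first-order methods for smooth convex minimization: a novel approach.
\emph{Math. Program.} 145 (2014), 451--482.

\bibitem{GW}
B.~Grimmer, A.~L.~Wang.
Subgame perfect methods in nonsmooth convex optimization.
arXiv:2511.13639 (2025).

\bibitem{Guler}
O.~G\"uler.
New proximal point algorithms for convex minimization.
\emph{SIAM J. Optim.} 2 (1992), 649--664.

\bibitem{JDR}
U.~Jang, S.~Das Gupta, E.~K.~Ryu.
Computer-assisted design of accelerated composite optimization methods: OptISTA.
arXiv:2305.15704 (2023).

\bibitem{MS}
R.~D.~C.~Monteiro, B.~F.~Svaiter.
An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods.
\emph{SIAM J. Optim.} 23 (2013), 1092--1125.

\bibitem{Nesterov}
Y.~Nesterov.
A method of solving a convex programming problem with convergence rate $O(1/k^2)$.
\emph{Soviet Math. Dokl.} 27 (1983), 372--376.

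\bibitem{SS99}
M.~V.~Solodov, B.~F.~Svaiter.
A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator.
\emph{Set-Valued Anal.} 7 (1999), 323--345.

\bibitem{SS01}
M.~V.~Solodov, B.~F.~Svaiter.
A unified framework for some inexact proximal point algorithms.
\emph{Numer. Funct. Anal. Optim.} 22 (2001), 1013--1035.

\bibitem{THG}
A.~B.~Taylor, J.~M.~Hendrickx, F.~Glineur.
Exact worst-case performance of first-order methods for composite convex optimization.
\emph{SIAM J. Optim.} 27 (2017), 1283--1313.

\bibitem{Yoon}
T.~Yoon, J.~J.~Suh, E.~D.~H.~Nguyen, B.~Ying, S.~Ma.
Toward a systematic understanding and interactive search of Lyapunov-style proofs in optimization.
arXiv:2606.26077 (2026).

\end{thebibliography}
\end{document}
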